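# The General Capacity Problem Is P-Complete at Inverse Polynomial Accuracy on Finite Sets and Can Require Deterministic Time $\varepsilon^{-c}$ on an Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to the constant in the exponent, the worst-case deterministic time needed to solve a general capacity problem on an interval with unit cost, unit right-hand side and a positive piecewise polynomial kernel. For every $r$, one fixed problem with a $C^r$ kernel of this kind is constructed. Every deterministic algorithm needs at least $\varepsilon^{-c}$ steps, where $c=c(r)>0$, to approximate its value within $\varepsilon=2^{-n}$, for all large $n$. Plain discretization takes $\varepsilon^{-O(1)}$ steps. The lower bound uses neither an oracle model nor an unproved hypothesis. The main tool is a logarithmic-space reduction from Boolean circuits to matrix games with polynomially bounded entries. It also shows that $n\times n$ capacity problems with entries in $[1,2]$ are P-complete at accuracy $n^{-\delta}$, for every fixed $\delta>0$.

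**Keywords:** capacity problem, infinite linear programming, zero-sum game, P-completeness, time lower bound

## 1. Introduction

Let $X$ and $Y$ be compact metric spaces. Write $M^+(Y)$ for the finite nonnegative Borel measures on $Y$, and $P(Y)$ for the probability measures. For continuous $f$, $g$ and $\phi$, the general capacity problem is

$$
(GCAP)\qquad \text{Minimize }\int_Y f\,d\mu\quad\text{subject to}\quad \int_Y\phi(x,y)\,d\mu(y)\ge g(x)\ \ \forall x\in X,\quad \mu\in M^+(Y).
$$

Its optimal value is denoted by $V(GCAP)$. The zero-sum game with continuous payoff $\psi$ has the value

$$
\operatorname{val}(\psi)=\min_{\mu\in P(Y)}\max_{x\in X}\int_Y\psi(x,y)\,d\mu(y).
$$

We take $f=g=1$ throughout. If $|\psi|\le H$ and $\phi=3/2-\psi/(2H)$, then $1\le\phi\le2$, and normalizing $\mu$ gives

$$
V(GCAP)=\Big(\frac32-\frac{\operatorname{val}(\psi)}{2H}\Big)^{-1}.\tag{1.1}
$$

Such problems are well posed. The primal and the dual are strictly feasible, and the value is Lipschitz in the kernel.

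The problem comes from potential theory, and Anderson and Nash [3] treat it as a basic infinite linear program. The simplest way to solve it is to replace $X$ and $Y$ by grids. For a Lipschitz kernel on $[0,1]^2$, accuracy $\varepsilon$ then requires a linear program with $O(1/\varepsilon)$ rows and columns.

Much work has aimed at doing better. Lai and Wu [13] gave a cutting plane method. Wu, Fang and Lin [25] allowed inexact subproblems and the deletion of constraints. They proved finite termination for analytic data on an interval, under regularity conditions on the iterates. Adam et al. [1] proved convergence of the related double oracle method. Polynomial games reduce to semidefinite programs [20], although a rational payoff can already force infinitely supported solutions [8].

We ask whether any method can improve on the grid by more than a polynomial speedup when the kernel is given by a formula. Oracle lower bounds in the style of [17] do not answer this question, because they hide the data from the algorithm.

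Put $s_+=\max(s,0)$. For an integer $r\ge0$, let $\mathcal P_r$ be the algebra over $\mathbb Q$ generated by $1$, $x$, $y$ and the functions $P(x,y)_+^{r+1}$ with $P\in\mathbb Q[x,y]$. On $[0,1]^2$ its members are Lipschitz, piecewise polynomial and of class $C^r$. An *algorithm* is a deterministic multitape Turing machine. It *approximates* $\alpha$ if on input $n$ it prints a rational number within $2^{-n}$ of $\alpha$. We prove the following.

1. For each fixed $\delta>0$, approximating $V(GCAP)$ to accuracy $n^{-\delta}$, for $n\times n$ rational matrices with entries in $[1,2]$, is P-complete (corollary 3.5).
2. For each $r$ there is $c_r>0$ such that every real number approximable in time $O(2^{c_rn})$ is the value of a game in $\mathcal P_r$. Conversely, all these games have values approximable in time $O(2^{Cn})$, with $C$ absolute (theorem 4.2).
3. For each $r$ there is one kernel $\phi\in\mathcal P_r$, with $1\le\phi\le2$, for which every algorithm approximating $V(GCAP)$ takes $2^{\Omega(n)}$ steps (theorem 4.3).
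4. For rational, hence analytic, kernels with values in $[1,2]$ that are supplied as input, no algorithm runs in time polynomial in the input length and $\log(1/\varepsilon)$ (corollary 4.4).

The first result is the basis of the others. Exact linear programming is P-complete [4,11], also with nonnegative data [24]. So is approximating the objective when the constraints must hold exactly [22]. Succinctly described games are treated in [7]. In the classical reductions an error can double at every gate, so they give no hardness at inverse polynomial tolerance. On the other side, Luby and Nisan [14] solve finite capacity problems in parallel time polynomial in $\log n$ and $1/\varepsilon$.

The closest earlier work consists of the refereed games of Feige and Kilian [5] and the no-signaling proofs of Kalai, Raz and Rothblum [10], which Kalai, Raz and Regev [9] applied to linear programming. These avoid the exponential growth of errors, but lead to programs of quasi-polynomial size. To our knowledge, polynomial size and inverse polynomial tolerance have not been obtained together. Both are needed for results 2 and 3.

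The reduction is described in section 2 and analyzed in section 3. Section 4 places infinitely many of the resulting games inside one kernel. Section 5 contains closing remarks.

## 2. Proposed reduction

A circuit is a list of $N\ge2$ gates, each of which is a constant or a Boolean function of two earlier gates. We relax its evaluation to a consistent family of local probability distributions, as in Sherali and Adams [23]. Following the idea of [10], we add redundant algebraic variables to control errors. Ours form a hash tree [15].

The analysis rests on a symmetry. A randomized search tries to find the first wrong gate. If it finds a wrong gate, one input of that gate is also wrong, so a second, independent search will probably find an earlier gate. But the second of two independent searches finds an earlier gate with probability at most $1/2$. A constant success probability is enough for this argument, and this is what keeps the size polynomial.

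Let $t\ge5$ be the least integer with $4^t\ge\log_2N$. Put

$$
a=2^t,\qquad L=\lceil(\log_2N)/t\rceil,\qquad D=40t.
$$

Then

$$
L\le4^t,\qquad tL=O(\log N),\qquad ta=O(\log N).\tag{2.1}
$$

Let $F$ be the field with $2^{50t}$ elements, and let $\operatorname{Tr}:F\to\mathbb F_2$ be its trace. Add constant gates until there are $a^L$ gates. Regard them, in order, as the leaves of a complete $a$-ary tree. Leaves have level $0$, the root has level $L$, and the children of a node $v$ are $v[1],\dots,v[a]$.

**The search procedure.** We use a version of the noisy binary search of [6], which was applied to the comparison of strings in [19]. It asks $D$ questions $i\in\{0,\dots,a\}$ and receives one bit for each. It walks on the binary tree of dyadic subintervals of $(0,a]$, in which each leaf $(i-1,i]$ is prolonged by an infinite path of copies of itself.

*Step 0.* Start at $(0,a]$.

*Step 1.* At $(l,h]$, ask $l$ four times and $\lfloor(l+h)/2\rfloor$ four times.

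*Step 2.* If an answer for $l$ is $1$, move to the parent, or stay if at the root. Otherwise, if $h-l=1$, move down the path. In the remaining case, move to the left half if an answer for the midpoint is $1$, and to the right half if not.

*Step 3.* After $5t$ rounds, output the right endpoint of the current interval. Until then, return to step 1.

**Variables and equations.** There are three kinds of variables, each with a defining equation.

* Gate $j$ has a bit $b_j$, defined by the gate equation. Its *digest* $d(j)$ is $b_j$, regarded as an element of $F$.
* A node $v$ of level $\ell\ge1$ has one digest $d(v)\in F$ for each $(\rho_1,\dots,\rho_\ell)\in F^\ell$, defined by
$$
d(v)=\sum_{h=1}^a d(v[h])\,\rho_\ell^{\,h}.\tag{2.2}
$$
The digests on the right are those indexed by $(\rho_1,\dots,\rho_{\ell-1})$.
* The same node has one *test* bit $\theta$ for each $(\rho_1,\dots,\rho_{\ell-1})$, each $u,w\in F$, each $0\le k<D$ and each $0\le i\le a$, defined by
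$$
\theta=\operatorname{Tr}\Big(w\sum_{h=1}^{i}d(v[h])\,u^{ka+h}\Big).\tag{2.3}
$$

Represent each nonleaf digest by $50t$ Boolean variables. Let $\Omega$ be the set of all assignments to the Boolean variables, whether or not they satisfy the equations. Exactly one assignment $z$ satisfies all of them. In a given assignment, a bit or digest is *wrong* if it differs from its value in $z$.

**The descent.** A *seed* is a tuple $s=(\rho_\ell,u_\ell,w_\ell)_{\ell=1}^L\in F^{3L}$. Given $s$ and an assignment, start at the root $v_L$. At $v_\ell$, run the search procedure. When its $k$th question is $i$, read the test of $v_\ell$ indexed by $(\rho_1,\dots,\rho_{\ell-1};u_\ell,w_\ell,k,i)$, and answer $1$ if this test is wrong and $0$ otherwise. If the output is $h$, put $v_{\ell-1}=v_\ell[h]$. The final leaf $v_0$ is denoted by $J_s$. Thus $J_s$ is a function on $\Omega$.

**The relaxation.** A *block* is any of the following sets of Boolean variables:

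1. the variables of one gate equation;
2. the variables of one equation (2.2);
3. the digests of a leaf and of all its ancestors, for one seed;
4. the tests that the descent would read for one seed and one prescribed string of $DL$ answers.

All answer strings are allowed in item 4, so the blocks can be listed without knowing $z$.

A set of variables is *local* if it is covered by eight blocks. A *term* is an assignment to a local set, and we identify it with its indicator function on $\Omega$. A term is *bad* if it assigns all variables of some defining equation and violates that equation.

By (2.1), every block has $O(\log N)$ variables and a description of $O(\log N)$ bits. Hence local sets have size at most $\kappa=O(\log N)$, and there are at most $M_0=N^{O(1)}$ terms.

For a local set $S$, let $\chi_S$ be $-1$ raised to the sum of the variables in $S$. A real vector $m=(m_S)$, indexed by the nonempty local sets, defines a linear functional on the span of these characters by

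$$
E_m[1]=1,\qquad E_m[\chi_S]=m_S.
$$

This span contains all terms. Call $m$ *feasible* if $E_m[\tau]\ge0$ for every term $\tau$, and put

$$
\Delta(m)=\max\{E_m[\tau]:\tau\text{ is bad}\}.
$$

## 3. Analysis of reduction

We first analyze the search. The second half of the proof is the small-bias argument of [2].

**Lemma 3.1.** Let $e\in F^a$ be nonzero, and let $i^*$ be its first nonzero position. Suppose that the $k$th question, if it is $i$, receives the answer $\operatorname{Tr}(w\sum_{h\le i}e_hu^{ka+h})$. Then the search outputs $i^*$ for all but a fraction $2^{1-3t}$ of the pairs $(u,w)\in F^2$.

*Proof.* First consider ideal answers, which are $0$ for $i<i^*$ and independent fair bits for $i\ge i^*$. The current interval $(l,h]$ then always satisfies $i^*\le h$. Consider the infinite ray from the root through the leaf of $i^*$. Call a move correct if it goes toward this ray or, when on the ray, down along it. By step 2, each move is correct with conditional probability at least $15/16$. The probability of $2t$ or more incorrect moves is therefore at most $2^{5t}16^{-2t}=2^{-3t}$.

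Take the depth of the nearest node of the ray and subtract the distance to that node. This quantity rises by one in a correct move and falls by one otherwise. With fewer than $2t$ incorrect moves it ends above $t$, so the output is $i^*$.

Now fix an answer string $\sigma\in\{0,1\}^D$. It determines the questions $i_k$ and the polynomials $P_k(u)=\sum_{h\le i_k}e_hu^{ka+h}$. Its actual probability is

$$
2^{-D}\sum_{I\subseteq\{0,\dots,D-1\}}(-1)^{\sum_{k\in I}\sigma_k}\ \operatorname*{avg}_{u,w}\,(-1)^{\operatorname{Tr}(w\sum_{k\in I}P_k(u))}.
$$

If $i_k<i^*$ for all $k\in I$, the average is $1$, as it is for ideal answers. Otherwise the ideal average is $0$. In that case $\sum_{k\in I}P_k$ is a nonzero polynomial of degree at most $Da$, because different $k$ use different monomials. The actual average is the fraction of $u$ at which it vanishes, which is at most $Da/|F|$.

Summing over $\sigma$, the two failure probabilities differ by at most $2^DDa/|F|=40t\,2^{-9t}\le2^{-3t}$. □

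In the next two results $m$ is feasible, $E=E_m$ and $\Delta=\Delta(m)$. Call a decision tree *local* if the variables read along each branch form a local set. Its branches are distinct terms. Consequently, if a local tree computes a function $G$ on $\Omega$, then

$$
\begin{aligned}
G\ge0&\ \Longrightarrow\ E[G]\ge0,\\
G\ge-1,\text{ and }G\ge0\text{ on every branch that is not bad}&\ \Longrightarrow\ E[G]\ge-M_0\Delta.
\end{aligned}\tag{3.1}
$$

Put $\eta=2LM_0\Delta$.

**Lemma 3.2.** Let $\tau$ be a term whose domain is covered by three blocks and which gives $b_j$ the wrong value. Then

$$
\operatorname*{avg}_s E\big[\tau\,\mathbf 1(J_s\le j\text{ and }b_{J_s}\text{ is wrong})\big]\ge\tfrac78E[\tau]-\eta.
$$

*Proof.* Let $j_\ell$ be the ancestor of $j$ at level $\ell$. For a given seed, define two events:

* $A_\ell$: the digest of $j_\ell$ is wrong;
* $I_\ell$: the digest of $v_\ell$ is wrong, and $v_\ell$ is not to the right of $j_\ell$.

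The term $\tau$ implies $A_0$. Also $A_L=I_L$, and $I_0$ is the event in the statement. Hence

$$
\tau\mathbf 1(\neg I_0)\le\sum_{\ell=1}^L\tau\mathbf 1(A_{\ell-1},\neg A_\ell)+\sum_{\ell=1}^L\tau\mathbf 1(I_\ell,A_{\ell-1},\neg I_{\ell-1}).\tag{3.2}
$$

Both sides are computed by a tree that reads the domain of $\tau$, performs the descent, and reads the digests on the paths to $j$ and $J_s$. Each branch uses at most six blocks, so $E$ preserves (3.2).

Consider a summand of the first sum. Let $e\in F^a$ be the difference between the digests of the children of $j_\ell$ and their values in $z$. Let $C_\ell$ be the event that $e\ne0$ and $\sum_he_h\rho_\ell^h=0$. If (2.2) holds at $j_\ell$, then $A_{\ell-1}$ and $\neg A_\ell$ imply $C_\ell$. By (3.1),

$$
E[\tau\mathbf 1(A_{\ell-1},\neg A_\ell)]\le E[\tau\mathbf 1(C_\ell)]+M_0\Delta.
$$

Fix every coordinate of $s$ except $\rho_\ell$. The variables that determine $e$ do not depend on $\rho_\ell$. The average of $\tau\mathbf 1(C_\ell)$ over $\rho_\ell$ is thus a function of one local set. It is pointwise at most $(a/|F|)\tau\le2^{-3t}\tau$. Therefore

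$$
\operatorname*{avg}_sE[\tau\mathbf 1(A_{\ell-1},\neg A_\ell)]\le2^{-3t}E[\tau]+M_0\Delta.\tag{3.3}
$$

For a summand of the second sum, let $e$ instead be the difference vector at the children of $v_\ell$. Let $C'_\ell$ be the event that $e\neq0$ and the search in lemma 3.1 fails for $(e,u_\ell,w_\ell)$. Extend the tree used for (3.2) by reading these children, which adds one block.

On a branch that is not bad, (2.2) holds at $v_\ell$, and (2.3) holds for every test read there. The answers at $v_\ell$ are then those of lemma 3.1, and $I_\ell$ implies $e\ne0$. Suppose that $I_\ell$ and $A_{\ell-1}$ hold and $C'_\ell$ does not. Then $v_{\ell-1}$ is the first child of $v_\ell$ with a wrong digest. If $v_\ell$ is to the left of $j_\ell$, this child is to the left of $j_{\ell-1}$. If $v_\ell=j_\ell$, it is not to the right of $j_{\ell-1}$, by $A_{\ell-1}$. In both cases $I_{\ell-1}$ holds. By (3.1), $E$ of the summand is at most $E[\tau\mathbf 1(C'_\ell)]+M_0\Delta$.

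Fix every coordinate of $s$ except $(u_\ell,w_\ell)$. Consider the local tree that reads the domain of $\tau$, descends as far as $v_\ell$, and reads the children of $v_\ell$. It does not depend on $(u_\ell,w_\ell)$. Applying lemma 3.1 on each of its branches gives

$$
\operatorname*{avg}_sE[\tau\mathbf 1(I_\ell,A_{\ell-1},\neg I_{\ell-1})]\le2^{1-3t}E[\tau]+M_0\Delta.\tag{3.4}
$$

Insert (3.3) and (3.4) into (3.2), and use $3L2^{-3t}\le3\cdot2^{-t}<1/8$. □

We can now prove that errors grow only polynomially, whatever the depth of the circuit.

**Theorem 3.3.** There is $M=N^{O(1)}$ such that $E_m[\mathbf 1(b_j\text{ is wrong})]\le M\Delta(m)$ for every feasible $m$ and every gate $j$.

*Proof.* Let $W$ be the term saying that $b_j$ is wrong. For a seed $s$, consider the tree that reads $b_j$, performs the descent, and reads the variables of the equation of gate $J_s$. Let $\mathcal T_s$ consist of those of its branches that are not bad and on which both $b_j$ and $b_{J_s}$ are wrong. Lemma 3.2 with $\tau=W$, followed by (3.1), gives

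$$
\operatorname*{avg}_s\sum_{\tau\in\mathcal T_s}E[\tau]\ge\tfrac78E[W]-2\eta.
$$

Each $\tau\in\mathcal T_s$ is covered by three blocks and fixes $J_s$. It satisfies the equation of that gate but gives it the wrong output. So it gives a wrong value to an input of the gate, whose index is smaller than $J_s$. Applying lemma 3.2 to this input, with a second seed $s'$, we obtain

$$
\operatorname*{avg}_{s'}E[\tau\mathbf 1(J_{s'}<J_s)]\ge\tfrac78E[\tau]-\eta.
$$

Sum over $\mathcal T_s$ and average over $s$. The other branches contribute nonnegative amounts, so

$$
\operatorname*{avg}_{s,s'}E[W\mathbf 1(J_{s'}<J_s)]\ge\tfrac{49}{64}E[W]-(M_0+2)\eta.\tag{3.5}
$$

On the other hand, $W\mathbf 1(J_{s'}<J_s)+W\mathbf 1(J_s<J_{s'})\le W$, and a local tree computes both sides. By symmetry, the left side of (3.5) is at most $E[W]/2$. Hence $E[W]\le4(M_0+2)\eta=8LM_0(M_0+2)\Delta$. □

For a matrix, $\operatorname{val}$ is defined with the rows as $X$ and the columns as $Y$.

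**Theorem 3.4.** Given a circuit with $N$ gates, some of which are marked, one can compute in space $O(\log N)$ a matrix $A$ such that $\operatorname{val}(A)$ is the number of marked gates with value $1$. The dimensions of $A$ and the absolute values of its entries are $N^{O(1)}$. The entries are multiples of $2^{-\kappa}$, where $\kappa=O(\log N)$.

*Proof.* Let $Z$ be the number in question. Define the convex function

$$
c(m)=\sum_{j\text{ marked}}E_m[b_j]+NM\Delta(m).
$$

Theorem 3.3 gives $c(m)\ge Z$ for feasible $m$. Also $c(0)\le N(M+1)$.

For arbitrary $m$, put $p(m)=2^\kappa\max(0,-\min_\tau E_m[\tau])$. Since $E_0[\tau]\ge2^{-\kappa}$, the vector $m/(1+p(m))$ is feasible. Convexity gives $(1+p(m))Z\le c(m)+p(m)c(0)$, and so

$$
c(m)+N(M+1)p(m)\ge Z\qquad\text{for all }m.\tag{3.6}
$$

Equality holds at $m_S=\chi_S(z)$.

The left side of (3.6) is the maximum of the affine functions

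$$
\sum_{j\text{ marked}}E_m[b_j]+NM\,E_m[\tau']-2^\kappa N(M+1)E_m[\tau],
$$

where $\tau'$ is a bad term and $\tau$ is a term or the zero function. These functions are the rows of $A$. The columns are the vectors $m$ with one coordinate equal to $\pm M_0$ and all others zero. An entry is the value of the row at the column. The convex hull of the columns contains the point of equality, so $\operatorname{val}(A)=Z$.

Take $M_0$, $M$ and $2^\kappa$ to be fixed powers of $2^{\lceil\log_2N\rceil}$. At a column with $m_S=\pm M_0$, the number $E_m[\tau]$ is $2^{-|\tau|}(1\pm M_0\chi_S(\tau))$ if $S$ lies in the domain of $\tau$, and $2^{-|\tau|}$ otherwise. Here $|\tau|$ is the size of the domain. This gives the bounds on the entries.

Local sets and terms are described by eight blocks and a string of length $O(\log N)$. From the description of a block, each of its variables can be generated in space $O(\log N)$. For a block of the fourth kind this is done by simulating the descent on the prescribed answers. The field $F$ is found by exhaustive search in space $O(t)$. Comparing variable names then decides inclusion and computes $|\tau|$, and running through the equations decides badness.

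Index rows and columns by all binary strings of a suitable length $O(\log N)$, reading each invalid description as a fixed valid one. Repeated rows and columns do not change the value. □

**Corollary 3.5.** Fix $\delta>0$. For $n\times n$ rational kernels with entries in $[1,2]$, distinguishing $V(GCAP)\le2/3$ from $V(GCAP)\ge2/3+n^{-\delta}$ is P-complete under logarithmic-space reductions.

*Proof.* Linear programming is in P [11], and circuit evaluation is P-complete [12]. Mark only the output gate. Apply theorem 3.4 and then (1.1), with $H=N^{O(1)}$. The value is $2/3$ if the output is $0$, and at least $2/3+1/(5H)$ if it is $1$. Repeat rows and columns until $n^{\delta}\ge5H$. □

In particular, unless $\mathrm P=\mathrm{NC}$, the dependence on $1/\varepsilon$ in the parallel time of [14] cannot be made polylogarithmic while the work remains polynomial.

## 4. A hard example on the interval

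From now on $X=Y=[0,1]$. Only theorem 3.4 is needed from the preceding sections, and their auxiliary symbols are reused. The next result combines a sequence of matrix games into one kernel. Encoding machine steps by affine maps is a classical device; see [16].

**Theorem 4.1.** For each $r\ge0$ there is a positive integer $K$ with the following property. Let $\mathcal M$ be a deterministic machine with read-only input and one binary work tape. Suppose that for all $n\ge1$, $i,j\in\{0,1\}^n$ and $h\in\{0,1\}^{2n}$, it halts on $(i,j,h)$ using at most $n$ work cells. Let $A_n(i,j)$ be the fraction of strings $h$ for which it accepts. Then

$$
\sum_{n\ge1}2^{-Kn}\operatorname{val}(A_n)=\operatorname{val}(\psi)\qquad\text{for some }\psi\in\mathcal P_r.
$$

*Proof.* Put $k=r+1$ and $p=3k+2$. Implied constants may depend on $r$ and $\mathcal M$.

*(a) A weighted machine.* We use a machine with one tape, whose cells are $0,1,2,\dots$. A fixed number of binary tracks holds $i$, $j$, $h$, the work tape of $\mathcal M$, its head positions and the end marks, within $n+O(1)$ cells. The alphabet is therefore independent of $\mathcal M$. Identify its symbols with even integers in $[0,B-2]$, the blank being $0$, where $B\ge4$ is an absolute power of two. Set

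$$
\lambda=B^{-3p-3},\qquad 2^{-K}=\lambda^2/2.
$$

An *instruction* specifies a state, a scanned symbol, a cost $c\ge0$, and finitely many ordinary machine moves with rational weights $\omega_l$. Using it with intensity $m\ge0$ removes mass $m$ from a configuration, adds mass $\omega_lm$ to its $l$th successor, and costs $cm$. Unless stated otherwise, weights are $1$ and costs are $0$. The program is as follows.

*Step 1.* In the configuration $S_n$, cells $1,\dots,n$ are marked. One successor, of weight $\lambda$, leads to $S_{n+1}$. For $n\ge1$, a second successor begins step 2.

*Step 2.* Choose $j\in\{0,1\}^n$ and a bit $s$, with two alternative instructions for each bit. Then generate $i$ and $h$, each bit by one instruction with two successors of weight $1/2$. Run $\mathcal M$, obtaining $o\in\{0,1\}$. Erase everything except the marks and $i$. Return to cell $0$, which holds a fixed end symbol, in state $q_{o,s}$.

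*Step 3.* The state $q_{o,s}$ has a single instruction. It leaves the tape and head unchanged, and has successors in states $\mathrm{acc}$, $\mathrm{pay}$ and $\mathrm{pay}'$, with weights $o-s$, $1$ and $s$. The state $\mathrm{acc}$ has no instruction.

*Step 4.* From $\mathrm{pay}$, erase cells $n,\dots,1$ in this order, each erasure having weight $\lambda$. From $\mathrm{pay}'$, do the same with weight $\lambda/2$. Both end in one final configuration, with a state of its own, whose instruction has cost $1$ and no successor.

Let $\mathcal R$ consist of the configurations reachable from $S_0$ or from any of the configurations $(q_{o,s},n,i)$. Let $|\zeta|$ be the length of the shortest initial tape segment containing the head and all nonblank symbols of $\zeta$. There are $O(B^{2n})$ configurations with $|\zeta|\le n$.

Let $\pi_n$ be an optimal row strategy of $A_n$. Put $U(\mathrm{acc},n,i)=\lambda^n\pi_n(i)$. Elsewhere in $\mathcal R$ we require

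$$
U(\zeta)=\min\Big\{c+\sum_l\omega_lU(\zeta_l)\Big\},\tag{4.1}
$$

where the minimum is over the applicable instructions and the $\zeta_l$ are their successors. In steps 2–4 this defines $U$ by backward induction. In particular,

$$
U(q_{o,s},n,i)=\lambda^n\big(1+2^{-n}s+(o-s)\pi_n(i)\big)\in[0,3\lambda^n].
$$

The average of this over $i$ and $h$ is $\lambda^n(1+2^{-n}(\pi_nA_n)_j)$. So at the beginning of step 2 the function $U$ equals $U_n=\lambda^n(1+2^{-n}\operatorname{val}(A_n))$. Setting $U(S_n)=\sum_{l\ge\max(n,1)}\lambda^{l-n}U_l$ extends (4.1) to step 1. We obtain

$$
0\le U(\zeta)=O(\lambda^{|\zeta|}),\qquad \alpha:=U(S_0)=\frac{\lambda^2}{1-\lambda^2}+\sum_{n\ge1}2^{-Kn}\operatorname{val}(A_n).\tag{4.2}
$$

The size estimate also holds in step 4, where $U\le\lambda^l$ when $l$ cells remain to be erased. Since a rational constant can be added to the kernel, it suffices to realize $\alpha$.

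*(b) Actions on the real line.* A configuration $\zeta$ with symbols $\gamma_l$ and head position $e$ has the code $\xi(\zeta)=\sum_l\gamma_lB^{l-e}$. Then $0\le\xi(\zeta)<B^{|\zeta|}$ and $\xi(\zeta)\in[\gamma_e,\gamma_e+1)+B\mathbb Z$. Replacing $\gamma$ by $\gamma'$ and shifting the head by $d\in\{-1,0,1\}$ acts on codes by $T\xi=B^{-d}(\xi-\gamma+\gamma')$. Let $q_0$ and $\xi_0$ be the state and code of $S_0$.

Add a state $[\gamma]$ for each symbol $\gamma$; it will verify the scanned symbol. For a family $u=(u_q)$ of functions indexed by all states, consider the following finitely many expressions $R(u;\xi)$, called *actions*:

$$
\begin{aligned}
&\text{(i)}&&c-u_q(\xi)+\textstyle\sum_l\omega_lu_{q_l}(T_l\xi)+u_{[\gamma]}(\xi),&&\xi>-1;\\
&\text{(ii)}&&u_{\mathrm{acc}}(\xi),&&\xi>-1;\\
&\text{(iii)}&&u_{[\gamma]}(\xi-B)-u_{[\gamma]}(\xi),&&\xi>-1;\\
&\text{(iv)}&&-u_{[\gamma]}(\xi),&&\gamma-\tfrac14<\xi<\gamma+\tfrac54.
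\end{aligned}
$$

There is one action (i) for each instruction, where $q$ and $\gamma$ are its state and symbol and $(q_l,T_l)$ are its moves. There are actions (iii) and (iv) for each $\gamma$. All arguments of $u$ exceed $-B^2$.

*(c) A primal solution.* Start with unit mass at $S_0$ and run the program. In step 2, split the mass so that $j$ follows an optimal column strategy $\mu_n$ and $s$ has mean $\operatorname{val}(A_n)$. Stage $n$ receives mass $\lambda^n$, and the total cost is $\sum_n\lambda^nU_n=\alpha$.

The configuration $(\mathrm{acc},n,i)$ receives the mass

$$
\lambda^n2^{-n}\big((A_n\mu_n)_i-\operatorname{val}(A_n)\big)\le0,
$$

which we cancel by action (ii). Represent each use of an instruction at $\zeta$ by action (i) at $\xi(\zeta)$. Cancel its last summand by using (iii) until the argument lies in $[\gamma,\gamma+1)$, and then using (iv).

This gives countably many actions $R^{(\beta)}$, arguments $\xi_\beta\ge0$ and intensities $m_\beta\ge0$. Stage $n$ involves $O(B^{2n})$ configurations. Each has intensity $O(\lambda^n)$ and needs $O(B^n)$ further actions. Hence

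$$
\sum_\beta m_\beta(2+\xi_\beta)^k=O\Big(\sum_n\lambda^nB^{(k+3)n}\Big)<\infty.\tag{4.3}
$$

All masses balance. So for every bounded family $u$,

$$
u_{q_0}(\xi_0)+\sum_\beta m_\beta R^{(\beta)}(u;\xi_\beta)=\alpha.\tag{4.4}
$$

*(d) A dual solution.* Fix a smooth function $0\le b\le1$, supported in $[-1/2,1/2]$, with $b(0)=1$. For $\zeta$ with head position $e$, put $b_\zeta(\xi)=b(B^e(\xi-\xi(\zeta)))$. If a move with map $T$ takes $\zeta$ to $\zeta'$, then

$$
b_{\zeta'}(T\xi)=b_\zeta(\xi).\tag{4.5}
$$

For each machine state $q$, define

$$
u^*_q=\sum_{\zeta\in\mathcal R\text{ in state }q}U(\zeta)\,b_\zeta.
$$

Use the coordinate $w=1/(\xi+2B^2)\in(0,1]$. Each $b_\zeta$ vanishes near $w=0$, and its $C^p$ norm in $w$ is $O(B^{3p|\zeta|})$. By (4.2) and the choice of $\lambda$, the series converges in $C^p[0,1]$. All its derivatives through order $p$ vanish at $0$. In particular, $u_q^*\le C_0w^p$ for one constant $C_0$ and all machine states.

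Choose a smooth $B$-periodic function $0\le P_\gamma\le1$ that vanishes on $[\gamma-1/4,\gamma+5/4]$ and equals $1$ outside $(\gamma-1/2,\gamma+3/2)+B\mathbb Z$. Put $u^*_{[\gamma]}=C_0w^pP_\gamma(\xi)$. We claim that

$$
u^*_{q_0}(\xi_0)\ge\alpha,\qquad R(u^*;\xi)\ge0\quad\text{for every action and every allowed }\xi.\tag{4.6}
$$

The first inequality and the cases (ii)–(iv) are immediate. For (i), split $u_q^*$ according to the symbol that $\zeta$ scans. Symbols are even, so the summands with a symbol other than $\gamma$ are supported where $P_\gamma=1$. Their sum is at most $u^*_{[\gamma]}$.

For the remaining summands, (4.1) and (4.5) give

$$
U(\zeta)b_\zeta(\xi)\le c\,b_\zeta(\xi)+\sum_l\omega_lU(\zeta_l)b_{\zeta_l}(T_l\xi).
$$

Sum over these $\zeta$. The cost terms total at most $c$, because only one configuration has positive cost. If $\omega_l\ge0$, the corresponding terms total at most $\omega_lu^*_{q_l}(T_l\xi)$, because $\zeta\mapsto\zeta_l$ is injective and $U\ge0$. The only negative weight occurs in step 3. There $\zeta\mapsto\zeta_l$ is a bijection onto the configurations of $\mathcal R$ in state $\mathrm{acc}$, so equality holds. This proves (4.6).

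For every state, including the added ones, the derivatives of $u_q^*$ in $w$ through order $k$ vanish at $0$, and the derivative of order $k+1$ is $O(w^k)$. For the added states this holds because the $l$th derivative is $O(w^{p-2l})$. Taylor's formula therefore gives bounded functions $h_q$ with

$$
u_q^*=\int_0^1\Gamma(x,w)h_q(x)\,dx,\qquad \Gamma(x,w)=x_+^k(w-x)_+^k.\tag{4.7}
$$

*(e) The kernel.* Number the pairs $(q,\pm)$ by $\iota(q,\pm)\in\{0,\dots,n_X-1\}$. For $x\in[0,n_X]$, define the family $u^x$ by

$$
u^x_q=\Gamma(x-\iota(q,+),w)-\Gamma(x-\iota(q,-),w).
$$

Number the actions $R_0,\dots,R_{n_Y-1}$. Parametrize the argument of $R_l$ by $y\in(0,1)$, using $\Xi_l(y)=1/y-2$ for types (i)–(iii) and $\Xi_l(y)=\gamma-1/4+3y/2$ for type (iv).

Each $w$-coordinate occurring in an action is now a quotient of affine functions of $y$, with rational coefficients and with denominator positive on $[0,1]$. Let $D(y)$ be the product of all these denominators, and put $Q(y)=y_+^k(1-y)_+^kD(y)^k$. For a large integer $\Lambda$, define on $[0,n_X]\times[0,n_Y]$

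$$
\psi(x,y)=\Lambda u^x_{q_0}(\xi_0)+\Lambda\sum_lQ(y-l)\,R_l\big(\Lambda u^x;\Xi_l(y-l)\big),\tag{4.8}
$$

where a summand is zero unless $0<y-l<1$. For each of the quotients $w(y)$ above,

$$
Q(y)\Gamma(x,w(y))=y_+^k(1-y)_+^k\,x_+^k\,\big(D(y)w(y)-xD(y)\big)_+^k,
$$

and $Dw$ is a polynomial. Thus $\psi\in\mathcal P_r$ after both intervals are rescaled to $[0,1]$.

For each $\beta$ in part (c), write $R^{(\beta)}=R_l$ and $\xi_\beta=\Xi_l(y_\beta)$. Place mass $m_\beta/(\Lambda Q(y_\beta))$ at $l+y_\beta$. We have $y_\beta=1/(2+\xi_\beta)\le1/2$ for types (i)–(iii), and $y_\beta\in[1/6,5/6]$ for type (iv). By (4.3), the total mass is at most $1$ when $\Lambda$ is large. Put the remaining mass at $y=0$, obtaining a probability measure $\mu$. By (4.4), $\int\psi(x,y)\,d\mu(y)=\alpha$ for every $x$.

On the unit interval beginning at $\iota(q,\pm)$, take the density $(\pm h_q(x-\iota(q,\pm)))_+/\Lambda$. For large $\Lambda$ the total mass is again at most $1$. Put the remainder at $x=0$, where $u^x=0$, obtaining a probability measure $\nu$. By (4.7), $\int\Lambda u^x\,d\nu(x)=u^*$. Actions are affine in $u$, so (4.6) gives $\int\psi(x,y)\,d\nu(x)\ge\alpha$ for every $y$. Hence $\operatorname{val}(\psi)=\alpha$. □

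**Theorem 4.2.** For every $r\ge0$ there is $c_r>0$ such that each real number approximable in time $O(2^{c_rn})$ equals $\operatorname{val}(\psi)$ for some $\psi\in\mathcal P_r$. Conversely, there is an absolute constant $C$ such that $\operatorname{val}(\psi)$ is approximable in time $O(2^{Cn})$ for every $\psi\in\mathcal P_r$.

*Proof.* For the converse, restrict the Lipschitz function $\psi$ to a grid with $O(2^n)$ points on each side, and solve the matrix game in polynomial time [11].

Let $K$ be as in theorem 4.1, and put $G=2^{K+1}$. Suppose that $\alpha$ is approximable in time $O(2^{cn})$, with $c>0$ rational. From an approximation $\tilde\alpha$ within $G^{-n}/2$, compute $a_n=\lfloor G^n\tilde\alpha-3/2\rfloor$. Then $1\le G^n\alpha-a_n\le3$. The integers $d_n=a_n-Ga_{n-1}$ lie in $[0,3G]$, and for any $n_0\ge1$,

$$
\alpha-\sum_{n\ge n_0}d_nG^{-n}\in\mathbb Q.
$$

Apply the standard computation-tableau construction [12] to a machine that writes $d_n$ in unary. It gives a circuit with $O(2^{C_1cKn})$ gates and $3G$ marked gates, exactly $d_n$ of which have value $1$. Each gate can be generated in $C_1cKn+O(\log n)$ binary cells. Here $C_1$ is absolute, since the particular machine affects only the constant-size pattern repeated in the tableau.

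Let $A^{(n)}$ be the matrix that theorem 3.4 assigns to this circuit. Choose $c=c_r$ so that $cK$ is a sufficiently small absolute constant. Then, for all $n$ beyond some $n_0$, the rows and columns of $A^{(n)}$ can be indexed, with repetitions, by $\{0,1\}^n$. Its entries lie in $2^{-n}\mathbb Z\cap[-2^{n-1},2^{n-1}]$. Moreover, for a $2n$-bit integer $h$, the inequality

$$
h<4^n\big(\tfrac12+2^{-n}A^{(n)}(i,j)\big)
$$

can be tested in $n$ binary work cells, by regenerating gates when they are needed.

Let $\mathcal M$ perform this test for $n\ge n_0$ and reject for smaller $n$. Then $\operatorname{val}(A_n)=1/2+2^{-n}d_n$ for $n\ge n_0$. The game supplied by theorem 4.1 has a value that differs from $\alpha$ by a rational number. Adding a rational constant to its kernel finishes the proof. □

The lower bound now follows by a diagonal argument of Rabin's type [21].

**Theorem 4.3.** For every $r\ge0$ there are $c>0$ and $\phi\in\mathcal P_r$, with $5/4\le\phi\le7/4$, having the following property. For $f=g=1$, every deterministic algorithm that approximates $V(GCAP)$ takes at least $2^{cn}$ steps on input $n$, for all sufficiently large $n$.

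*Proof.* Fix a small rational $\gamma>0$ and a standard enumeration of Turing machines. Define bits $e_1,e_2,\dots$ successively. At stage $n$, run each of the first $n$ machines on input $n$ for $2^{\lfloor\gamma n\rfloor}$ steps. If some machine that has not yet been cancelled halts, cancel the first such machine, and let $e_n$ be the least bit different from its output. Otherwise put $e_n=0$.

The first $n$ bits are computable in time $O(2^{C_2\gamma n})$, with $C_2$ absolute. A machine that computes every $e_n$ correctly is never cancelled. Only finitely many stages cancel a machine preceding it. It must therefore exceed $2^{\lfloor\gamma n\rfloor}$ steps for all large $n$.

For small $\gamma$, theorem 4.2 gives $\psi\in\mathcal P_r$ with value $\alpha=\sum_ne_n4^{-n}$. Take an integer $H\ge2\max|\psi|$ and put $\phi=3/2-\psi/(2H)$. By (1.1), $\alpha=3H-2H/V(GCAP)$.

The number $4^l\alpha$ is an integer congruent to $e_l$ modulo $4$, plus a number in $[0,1/3]$. Hence, for a constant $n_1$, an approximation of $V(GCAP)$ within $2^{-n}$ determines $e_l$ whenever $n\ge2l+n_1$. The additional time is polynomial in $l$ and the length of the approximation, with an absolute exponent. Using $n=2l+n_1$, and then $n=2l+n_1+1$, proves the bound for all large $n$. □

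For analytic kernels we use an approximation of Newman's type [18].

**Corollary 4.4.** There are quotients $\phi_n$ of integer polynomials, constructible in time $n^{O(1)}$, which have no poles on $[0,1]^2$ and satisfy $1\le\phi_n\le2$ there, with the following property. Every deterministic algorithm that, given $(\phi_n,n)$, finds the corresponding $V(GCAP)$ within $2^{-n}$ takes $2^{\Omega(n)}$ steps.

*Proof.* The kernel $\phi$ of theorem 4.3, for $r=0$, is a polynomial in $x$, $y$ and finitely many functions $|P(x,y)|$. By scaling we may assume $|P|\le1$ on the square. Put

$$
p_n(s)=\prod_{j=0}^n(s+2^{-j})^{2n},\qquad \rho_n(s)=s\,\frac{p_n(s)-p_n(-s)}{p_n(s)+p_n(-s)}.
$$

The denominator is positive on $\mathbb R$, and $\rho_n$ is even. For $0\le s\le1$,

$$
0\le s-\rho_n(s)\le\min\{s,\ 2p_n(-s)/p_n(s)\}.
$$

If $s\ge2^{-n}$, some $j\le n$ satisfies $|s-2^{-j}|\le(s+2^{-j})/3$, so $p_n(-s)/p_n(s)\le9^{-n}$. Thus $\rho_n$ approximates $|s|$ within $2^{-n}$ on $[-1,1]$.

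Replace each $|P|$ by $\rho_n(P)$ to obtain $\phi_n$. Its degrees and coefficient lengths are polynomial in $n$, and $|\phi_n-\phi|=O(2^{-n})$. For the finitely many $n$ for which $1\le\phi_n\le2$ might fail, take $\phi_n=1$ instead. By (1.1), the optimal values for $\phi_n$ and $\phi$ differ by $O(2^{-n})$. The claim follows from theorem 4.3. □

## 5. Conclusion

We have shown that a circuit of any depth can be evaluated by a matrix game of polynomial size at inverse polynomial accuracy. A sequence of such games fits into one piecewise polynomial kernel of any prescribed finite smoothness. For these kernels, no deterministic method, including the cutting plane and double oracle methods, can improve on uniform discretization by more than a polynomial speedup in the worst case.

The exponents obtained here are small, and the best ones remain undetermined. The unconditional bounds do not cover randomized algorithms. For analytic data, the lower bound concerns a sequence of kernels and not a single kernel.
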